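# Sparse linear regression – CLuP provably reaches its *very ultimate* performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stojnic introduced the CLuP iteration for sparse linear regression and predicted its error from the stationary points of a scalar random dual. The best prediction, called the very ultimate performance, approaches the ideal maximum-likelihood (ML) error for signals with equal nonzero magnitudes. Whether the algorithm can reach it was left open. We prove convergence theorems for the iteration itself. For every signal law and noise level we determine, apart from boundary cases, which stationary points of the random dual describe attracting fixed points of CLuP. The attraction is linear, with radius and rate independent of the dimension. At the original parameters $\alpha=0.5$, $\beta=0.1625$, CLuP with a bounded number of rephasings attains the very ultimate error for every $1/\sigma\ge7$. At low noise no rephasing is needed, for any sparse signal law and on a range of sampling ratios extending strictly below the $\ell_1$ phase transition. We compute the resulting noise sensitivity. It always improves on the LASSO, and it equals that of the ideal ML exactly when the nonzero magnitudes are equal.

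**Index Terms: Sparse regression; CLuP; ML estimation; Linear convergence; Random duality theory.**

## 1 Introduction

The subject of this paper is the linear regression model
$$y=Ax_{sol}+\sigma v. \tag{1}$$
The matrix $A\in\mathbb R^{m\times n}$ has i.i.d. $N(0,1/n)$ entries, $v$ is an independent standard normal vector, and $\sigma>0$ is fixed. We work in the linear regime $m/n\to\alpha\in(0,1)$. In both $\mathbb R^n$ and $\mathbb R^m$ we use the normalizations
$$\langle u,u'\rangle=\tfrac1n\sum_iu_iu_i',\qquad \|u\|^2=\langle u,u\rangle,\qquad\|u\|_1=\tfrac1n\sum_i|u_i|.$$

The vector $x_{sol}$ is deterministic. The empirical law of its entries converges in the Wasserstein distance $W_2$ to the law of a variable $X$ with $\mathbb EX^2=1$ and $\beta=\mathbb P(X\ne0)\in(0,1)$. We call $X$ *flat* if $|X|\in\{0,\beta^{-1/2}\}$. For flat $X\ge0$ this is the setting of [1], with the unknown multiplied by $\sqrt n$. We write w.h.p. for "with probability tending to one as $n\to\infty$".

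The ML estimate minimizes $\|y-Ax\|$ over sparse vectors. The *ideal* ML estimate is least squares on the true support. If that support has $\beta n+o(n)$ elements and $\beta<\alpha$, its error tends to
$$\delta_{iml}=\sigma\sqrt{\beta/(\alpha-\beta)}. \tag{2}$$

### 1.1 Sparse ML regression

The usual tractable substitutes for ML are the LASSO and its constrained form, the SOCP. Let $Z$ be standard normal and independent of $X$, and put
$$N(t)=\beta+(1-\beta)\mathbb E(|Z|-t)_+^2,\qquad \alpha_w=\min_{t\ge0}\{N(t)+\beta t^2\}.$$
The optimally tuned worst-case error of both methods is $\sigma\sqrt{\alpha_w/(\alpha-\alpha_w)}$ for $\alpha>\alpha_w$, and is unbounded for $\alpha<\alpha_w$ [3, 4, 5]. The smaller value (2) is known to be a low-noise limit for Bayes estimation [6] and for approximate message passing (AMP) with nonconvex thresholding [7].

CLuP (controlled loosening-up) [1] solves a sequence of SOCPs. It is a difference-of-convex algorithm, related to the one in [8]. Theorem 2 of [1] gives equations for the stationary points of a scalar random dual. For flat signals, [1] sketches why the smallest error that these equations predict is asymptotic to (2). The connection with the iterates rests on simulations, which use a more conservative tuning and give larger errors. Closing this gap is left there to future work.

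Two later lines of work are closest to ours. The first concerns exact asymptotics without convexity. Vilucchio et al. [9] characterize global minimizers of separable nonconvex problems under a replicon condition, by matching Gordon's bound with an AMP iteration. State evolution is also available for message passing with discontinuous proximal maps [10] and for finitely many steps of optimization-based iterations [11]. The second line uses the Kac–Rice formula, to prove local convexity in $\mathbb Z_2$-synchronization [12] and to locate the minima of smooth empirical risks [13]. None of these results identifies the limit of CLuP, which is nonsmooth, undersampled and only a local method.

We prove the following.

- Theorem 1 decides which solutions of the system in [1] are attracting fixed points of CLuP. Some solutions describe no stationary point of the actual program.
- Theorem 2 shows that rephased CLuP, started at zero, reaches every solution joined to an SOCP solution by a stable path.
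- Theorems 3 and 4 show that CLuP attains the very ultimate error: for every signal law at low noise, and for the parameters of [1] whenever $1/\sigma\ge7$.

Several ideas are borrowed. Combining Kac–Rice with a Gaussian comparison to bound a Hessian comes from [12]. Passing from exact to approximate critical points by perturbing the disorder follows [14]. The convergence argument for AMP is Bolthausen's [15], also used in [9]. The use of subgradient slack in Lemma 2 is in the spirit of [4]. Crossing the $\ell_1$ transition from a nearly correct first step is an idea of [16].

Section 2 recalls the algorithm and its random dual, proves the convergence theorems, and applies them. Section 3 lists what remains open.

## 2 CLuP – sparse ML regression

We use standard Gaussian concentration and isoperimetry, the Marchenko–Pastur law, and the fact that $\|A\|_{op}\le3$ w.h.p. We also use Gordon's inequality [17] in the following form. Let $G$ be distributed as $A$, let $g\in\mathbb R^n$ and $g'\in\mathbb R^m$ be independent standard normal vectors, let $\mathcal W$ be compact, and let $f$ be continuous. Then
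$$\mathbb P\Big(\min_{w\in\mathcal W}\{\|Gw\|-f(w)\}<0\Big)\le2\,\mathbb P\Big(\min_{w\in\mathcal W}\{\|g'\|\|w\|-\langle g,w\rangle-f(w)\}\le0\Big). \tag{3}$$

### 2.1 Basic and rephased CLuP

A *tuning* consists of $\lambda\ge0$ and $r>0$. In the notation of [1], $\lambda=1/c_{\ell_1}$. The CLuP program and iteration are
$$\min\{\|x\|_1-\lambda\|x\|:\ \|Ax-y\|\le r\}, \tag{4}$$
$$x^{(i+1)}\in\arg\min\Big\{\|x\|_1-\lambda\Big\langle \frac{x^{(i)}}{\|x^{(i)}\|},x\Big\rangle:\ \|Ax-y\|\le r\Big\}. \tag{5}$$
We set $0/\|0\|=0$, so the first step from zero is the SOCP. From a feasible point, a step of (5) does not increase the objective of (4). *Rephasing* [2] means changing the tuning during the run.

A *pair* $(x,s)$ consists of $x\in\mathbb R^n$ and subgradients $s_i\in\partial|x_i|$. We write
$$w=x-x_{sol},\qquad z=Ax-y,\qquad S=\{i:x_i\ne0\},$$
and let $\Pi$ be the orthogonal projection onto $x^\perp$. A *KKT pair* of (4) is feasible and satisfies $s-\lambda x/\|x\|+b'A^Tz=0$ for some $b'\ge0$, with $b'=0$ if $\|z\|<r$.

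### 2.2 CLuP's analytical foundation

For $\tau>0$, $a\ge1$ and $\theta>0$, let $\eta(h)=a\,\mathrm{sgn}(h)(|h|-\theta)_+$ and define
$$H=X+\tau Z,\quad \hat X=\eta(H),\quad W=\hat X-X,$$
$$p=\mathbb P(|H|>\theta),\quad\delta^2=\mathbb EW^2,\quad c_2=\mathbb E\hat X^2.$$
We call $\mathfrak s=(\tau,a,\theta)$ a *solution* if
$$\alpha\tau^2=\delta^2+\sigma^2,\qquad ap<\alpha. \tag{6}$$
Its tuning is
$$r=\tau(\alpha-ap),\qquad\lambda=(1-1/a)\sqrt{c_2}/\theta. \tag{7}$$

These are the equations of [1, Theorem 2] in different coordinates. After absorbing $\sqrt\beta$ into $\nu$, the random dual of [1], written for a general $X$, is
$$-\sqrt{c_2}+\gamma_1\sqrt{\alpha(1-2c_1+c_2+\sigma^2)}-\sqrt{c_2I}-\gamma_1r-\nu c_1,\qquad I=\mathbb E(|\gamma_1Z-\nu X|-1/\lambda)_+^2.$$
At a stationary point with $\gamma_1>0$, put
$$\alpha\tau^2=1-2c_1+c_2+\sigma^2,\qquad\theta=\frac{\tau}{\lambda\gamma_1},\qquad a=\frac{\gamma_1\sqrt{c_2}}{\tau\sqrt I}.$$
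The $c_1$-equation gives $\nu=-\gamma_1/\tau$, and hence $\mathbb E\hat X^2=c_2$. The $\nu$-equation gives $\mathbb EX\hat X=c_1$. The other two equations give (7). These steps are reversible, so the stationary points are the solutions with $a>1$. Solutions with $a=1$ correspond to the SOCP.

We abbreviate
$$\ell=1-\frac{ap}\alpha,\quad\tilde\ell=1-\frac1a,\quad b=\frac1{\alpha\ell\theta},\quad\kappa=\frac{\tilde\ell}\theta=\frac\lambda{\sqrt{c_2}},\quad\omega=\frac\kappa b=\alpha\ell\tilde\ell.$$
Then $r=\alpha\ell\tau$ and $p=\alpha(1-\ell)(1-\tilde\ell)$.

**Stability.** For a square-integrable function $\Delta$ of $(X,Z)$, let
$$Q(\Delta)=\frac{\mathbb E\Delta^2}a-\frac{(\mathbb EW\Delta)^2}{\delta^2+\sigma^2}+\tilde\ell\,\frac{(\mathbb E\hat X\Delta)^2}{c_2}.$$
Let $q$ be the infimum of $Q$ over all $\Delta$ that vanish on $\{|H|\le\theta\}$ and satisfy $\mathbb E\Delta^2=1$ and $\mathbb E(H-\hat X)\Delta=0$. Since $Q$ is a rank-two perturbation of a multiple of the identity, finding $q$ is a $2\times2$ eigenvalue problem. A solution is *stable* if
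$$a^2p<\alpha\quad\text{and}\quad q>0. \tag{8}$$

The first inequality is the replicon condition. It is equivalent to $\tilde\ell<\ell$, and in the variables of [1] it reads $\gamma_1r\sqrt{c_2}>\delta^2+\sigma^2$. By Cauchy–Schwarz, the second inequality holds whenever
$$a\delta^2<\delta^2+\sigma^2. \tag{9}$$

**Closeness.** Given $\mathfrak s$, the map $(x,s)\mapsto h=x/a+\theta s$ is a bijection from pairs onto $\mathbb R^n$, with $x=\eta(h)$. Put
$$F(h)=A^Tz+\alpha\ell(h-x)=b^{-1}(s-\kappa x+bA^Tz).$$
A pair is *$\varepsilon$-close* to $\mathfrak s$ if:

- the empirical law of $(x_{sol,i},h_i)$ is at $W_2$-distance less than $\varepsilon$ from the law of $(X,H)$;
- $\big|\|z\|-r\big|<\varepsilon$ and $\|F(h)\|<\varepsilon$.

A random vector *realizes* $\mathfrak s$ if w.h.p. it belongs to an $\varepsilon_n$-close pair, for some $\varepsilon_n\to0$. Its error then tends to $\delta$, and its fraction of nonzero entries tends to $p$.

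### 2.3 Curvature at the stationary points

The Hessian of the Lagrangian of (4) on the support is, up to a factor and a small error, $\|A\Delta\|^2-\omega\|\Pi\Delta\|^2$. The support depends on $A$, so we control this form at all close pairs simultaneously.

**Lemma 1.** *Let $\mathfrak s$ be a solution. There are $\varepsilon_0,\iota,\omega_0>0$ such that the following hold w.h.p.*

*(i) If $\mathfrak s$ is stable, then every $\varepsilon_0$-close pair satisfies*
$$\|A\Delta\|^2\ge\omega\|\Pi\Delta\|^2+\omega_0\|\Delta\|^2\quad\text{whenever}\quad\|\Delta_{S^c}\|_1+|\langle h-x,\Delta\rangle|\le\iota\|\Delta\|. \tag{10}$$

*(ii) If $a^2p>\alpha$, there is no $\varepsilon_0$-close pair.*

*(iii) If $a^2p<\alpha$ and $q<0$, every $\varepsilon_0$-close pair has a unit vector $\Delta$, supported on $S$ and orthogonal to $h-x$, with $\|A\Delta\|^2\le\omega\|\Pi\Delta\|^2-\omega_0$.*

*Proof.* Here $o(1)$ denotes a term that vanishes as $n\to\infty$ and then $\varepsilon\to0$, uniformly over $\varepsilon$-close pairs. In all three cases $\ell\ne\tilde\ell$.

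*Step 1: conditioning.* Fix $h$, and let $d=\|w\|^2+\sigma^2$ and $\Sigma=I_n-ww^T/(nd)$. Then $z\sim N(0,dI_m)$. Given $z$, the rows of $A-zw^T/(nd)$ are i.i.d. $N(0,\Sigma/n)$. So, given $z$, the vector $F(h)$ is Gaussian with covariance $\|z\|^2\Sigma$ and mean
$$\xi=\alpha\ell(h-x)+\|z\|^2w/d.$$
Given both $z$ and $F(h)$, we have
$$\|A\Delta\|^2=\frac{\langle A^Tz,\Delta\rangle^2}{\|z\|^2}+\|G\Sigma^{1/2}\Delta\|^2\quad\text{for all }\Delta, \tag{11}$$
where $G$ is $(m-1)\times n$ with i.i.d. $N(0,1/n)$ entries.

Note that $\det\Sigma=\sigma^2/d$ and $\Sigma^{-1}=I_n+ww^T/(n\sigma^2)$. For a close pair, the entries of $\xi/r$ have approximately the law of $Z-(1-\ell)W/\tau$. Stein's identity gives $\mathbb EZW=\tau\alpha(1-\ell)$. Together with (6), this yields
$$\frac{\|\xi\|^2+\langle\xi,w\rangle^2/\sigma^2}{\|z\|^2}=1-\alpha(1-\ell)^2+o(1). \tag{12}$$

*Step 2: counting zeros.* Where no $|h_i|$ equals $\theta$, the map $F$ is locally affine, and
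$$\det\nabla F=a^{|S|}(\alpha\ell)^{n-|S|}\det(A_S^TA_S-\omega).$$
Let $\pi$ be the limiting spectral law of the Gram matrix of $pn$ columns of $G$. Cauchy–Schwarz and $\ell\ne\tilde\ell$ give $\sqrt p+\sqrt\omega<\sqrt\alpha$, so $\omega$ lies strictly below the support of $\pi$. Put $U=p\int\log(u-\omega)\,d\pi(u)$.

Under (11), the conditional $L^2$ norm of $\det(A_S^TA_S-\omega)$ is at most $e^{n(U+o(1))}$. To see this, bound its log-modulus by $\sum_j\log\max\{|t_j^2-\omega|,c\}$, where the $t_j$ are the singular values of $A_S$ and $c>0$ is small. This sum is an $O(1)$-Lipschitz function of the standardized entries of $G$. Its mean is $n(U+o(1))$, by the Marchenko–Pastur law and interlacing.

Define
$$D(u)=p\log(\alpha u-\omega)-\alpha\log u-\alpha(1-u),\qquad D'(u)=\frac{\alpha^2(u-\ell)(u-\tilde\ell)}{u(\alpha u-\omega)}.$$
Then $U=D(u_+)$, where $u_+=\max\{\ell,\tilde\ell\}$ is the larger critical point. Indeed, regard both sides as functions of $\omega$ with $p$ fixed. Both equal $\int_0^p\log(\alpha-u)\,du$ at $\omega=0$. Their derivatives agree by the Marchenko–Pastur equation
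$$\int\frac{d\pi(u)}{u-\omega}=\frac1{\alpha u_+-\omega}. \tag{13}$$

Call a zero of $F$ *regular* if no $|h_i|$ equals $\theta$ and $\det\nabla F\ne0$. Let $\mathcal B$ be a condition on $(h,A)$ that is open away from the hyperplanes $|h_i|=\theta$. Let $\mathcal E$ be the event that some regular $\varepsilon$-close zero satisfies $\mathcal B$. For balls $B$ shrinking to the origin,
$$1_{\mathcal E}\le\liminf\frac1{\mathrm{vol}\,B}\int1\{F(h)\in B,\ h\text{ is }\varepsilon\text{-close},\ \mathcal B\}\,|\det\nabla F|\,dh.$$
By Fatou's lemma and conditional Cauchy–Schwarz, $\mathbb P(\mathcal E)$ is at most $\sup\mathbb P(\mathcal B\mid z,F(h))^{1/2}$ times the product of four factors. The supremum is over close configurations with $F(h)$ near zero.

| Factor | Bound on $\frac1n\log$, up to $o(1)$ |
|---|---|
| Volume of admissible $h$ | $\frac12\log(2\pi e\tau^2)$ |
| Probability that the norm of $z$ is near $r$ | $\alpha\log\ell+\frac\alpha2(1-\ell^2)$ |
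| Conditional density of $F(h)$ near $0$, by (12) | $-\frac12\log(2\pi er^2)+\frac\alpha2(1-\ell)^2$ |
| Conditional $L^2$ norm of $\det\nabla F$ | $p\log a+(1-p)\log(\alpha\ell)+U$ |

The four exponents add up to $U-D(\ell)$. Hence
$$\mathbb P(\mathcal E)\le e^{n(D(u_+)-D(\ell)+o(1))}\sup\mathbb P(\mathcal B\mid z,F(h))^{1/2}. \tag{14}$$
The difference $D(u_+)-D(\ell)$ is zero if $\tilde\ell<\ell$. It is negative if $\tilde\ell>\ell$, because $D$ decreases between its critical points.

*Step 3: curvature under the conditional law.* Assume $\tilde\ell<\ell$. Let $V$ be the span of $w_S$, $x$ and $(h-x)_S$. Write $\Delta=\Delta_\parallel+\Delta_\perp$, where $\Delta_\parallel$ is the projection onto $V$. Define $Q$ on vectors by replacing expectations with empirical averages. Its minimum over unit vectors supported on $S$ and orthogonal to $h-x$ is $q+o(1)$. This is because the minimum depends continuously on the Gram matrix of the three vectors, and $\|(h-x)_S\|$ is bounded below.

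For (i), fix a tolerance $\varsigma>0$ and consider unit vectors in the cone of (10), with $2\iota$ in place of $\iota$. Truncating the entries of a vector $u$ at a level $L$ gives
$$|\langle u,\Delta_{S^c}\rangle|\le2L\iota+\|(|u_i|-L)_+\|.$$
Choose $L$ large, and then $\iota$ and $\varepsilon$ small. The right side is then at most $\varsigma$ for $u=w$ and $u=h-x$. The same holds for a standard normal $u=g$, outside an exponentially unlikely event. Outside another such event, $\|g_S\|\le\sqrt p+\varsigma$ and the projection of $g$ onto $V+\mathbb Rw$ has norm at most $\varsigma$. So (3) gives, uniformly over the cone,
$$\|G\Sigma^{1/2}\Delta\|\ge\sqrt\alpha\,\|\Sigma^{1/2}\Delta\|-\sqrt p\,\|\Delta_\perp\|-O(\varsigma).$$
The failure probability is at most $e^{-cn}$, where $c=c(\varsigma)>0$ does not depend on $\varepsilon$.

For $u\in(0,1)$ and $t_1,t_2\ge0$ we have $(t_1-t_2)_+^2\ge ut_1^2-\frac u{1-u}t_2^2$. Also $\|\Sigma^{1/2}\Delta\|^2=\|\Delta\|^2-\langle w,\Delta\rangle^2/d$ and $\langle h-x,\Delta_\parallel\rangle=O(\varsigma)$. For $u\in(\tilde\ell,\ell)$ we obtain
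$$\|A\Delta\|^2-\omega\|\Pi\Delta\|^2\ge\frac{\alpha(\ell-u)(u-\tilde\ell)}{1-u}\|\Delta_\perp\|^2+\alpha\big(\ell q-(\ell-u)\big)\|\Delta_\parallel\|^2-O(\varsigma).$$
Both coefficients are positive for $u$ near $\ell$. With $\varsigma$ small, the right side is at least some $2\omega_0>0$.

For (iii), choose a unit $\Delta_\parallel\in V$ orthogonal to $h-x$, with $Q(\Delta_\parallel)\le q/2$. Let $\Delta_\perp$ range over the orthogonal complement of $V$ in $\mathbb R^S$, and let $G_2$ be the restriction of $G$ to that space. There $\Sigma$ is the identity, and $G_2$ is independent of $G\Sigma^{1/2}\Delta_\parallel$. The first term in (11) is negligible. Minimizing $\|G\Sigma^{1/2}\Delta\|^2-\omega\|\Delta_\perp\|^2$ over $\Delta_\perp$ gives the quadratic form of
$$I-G_2(G_2^TG_2-\omega)^{-1}G_2^T$$
at $G\Sigma^{1/2}\Delta_\parallel$. By (13), the trace of this matrix divided by $n$ concentrates near $\alpha-ap=\alpha\ell$. So the minimum of $\|A\Delta\|^2-\omega\|\Pi\Delta\|^2$ is $\alpha\ell Q(\Delta_\parallel)+O(\varsigma)$, attained at a vector of bounded norm, except with probability $e^{-cn}$. This gives the conclusion of (iii) with some margin $2\omega_0$.

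*Step 4: from zeros to close pairs.* In cases (i) and (iii), let $\mathcal B$ be the failure of the statement just proved. In case (ii), impose no condition. By (14), there is a fixed $\varepsilon>0$ for which $\mathbb P(\mathcal E)\le e^{-c'n}$, with $c'>0$.

Suppose an $\varepsilon_0$-close pair violates the lemma, where $\varepsilon_0\ll\varepsilon$. Move any $h_i$ with $|h_i|=\theta$ slightly toward zero, which leaves $x$ unchanged. Set
$$A'=A-\frac{zF(h)^T}{z^Tz},\qquad v'=v+\frac{(A'-A)w}\sigma.$$
For $(A',v')$ the residual is still $z$, and $h$ is an exact zero. An arbitrarily small change of the part of $A'$ orthogonal to $z$, compensated in $v'$, makes the zero regular. Indeed, the determinant is a nonzero polynomial in that part.

Since $\|A'-A\|_F=O(\varepsilon_0)$, the new instance lies in $\mathcal E$. In standardized Gaussian coordinates it is at Euclidean distance $O(\varepsilon_0\sqrt n)$ from $(A,v)$. By Gaussian isoperimetry, this neighborhood of $\mathcal E$ has exponentially small probability when $\varepsilon_0$ is small. ∎

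### 2.4 A single CLuP step

Let $(x^*,s^*)$ be a pair with $z^*\ne0$, let $b^*>0$, and put $u^*=s^*+b^*A^Tz^*$. Then $x^*$ solves
$$\min\{\|x\|_1-\langle u,x\rangle:\ \|Ax-y\|\le\|z^*\|\} \tag{15}$$
for $u=u^*$. We first give a rough bound for nearby $u$, and then sharpen it with Lemma 1.

**Lemma 2.** *Let $p_1<\alpha_1\le\alpha$. There is $K=K(p_1,\alpha_1)\ge1$ such that w.h.p. the following holds for all $(x^*,s^*,b^*)$ and $\varsigma\in(0,1)$. Suppose $J=\{i:|s_i^*|>1-\varsigma\}$ has at most $p_1n$ elements and $\|u-u^*\|\le\varsigma/(2K)$. Then (15) has minimizers, and each satisfies*
$$\|x-x^*\|\le4K^2\|u-u^*\|/b^*.$$

*Proof.* Take $p_2\in(p_1,\alpha_1)$. The least singular value of an $\alpha_1n\times p_2n$ submatrix of $A$ is below $t$ with probability at most $(Ct)^{(\alpha_1-p_2)n}$ [19]. For small $t$ this permits a union bound over all column sets. Given $\Delta$, enlarge $J$ to size $p_2n$ by adding the largest remaining entries of $\Delta$. What is left has norm at most $\|\Delta_{J^c}\|_1/\sqrt{p_2-p_1}$. Hence w.h.p., for all $J$ and $\Delta$,
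$$\|\Delta\|\le K(\|A\Delta\|+\|\Delta_{J^c}\|_1). \tag{16}$$

Let $x=x^*+\Delta$ be feasible, with objective value at most that of $x^*$. Feasibility gives $-\langle z^*,A\Delta\rangle\ge\frac12\|A\Delta\|^2$. Also $\|x\|_1-\langle s^*,x\rangle\ge\varsigma\|\Delta_{J^c}\|_1$. Therefore
$$\varsigma\|\Delta_{J^c}\|_1+\tfrac{b^*}2\|A\Delta\|^2\le\langle u-u^*,\Delta\rangle.$$
By (16),
$$\tfrac\varsigma2\|\Delta_{J^c}\|_1+\tfrac{b^*}2\|A\Delta\|^2\le K\|u-u^*\|\|A\Delta\|.$$
Thus $\|\Delta_{J^c}\|_1\le\|A\Delta\|\le2K\|u-u^*\|/b^*$. Applying (16) once more gives the bound, and also compactness of the sublevel set. ∎

**Lemma 3.** *Let $\mathfrak s$ be stable. There are $\varepsilon_1,\rho,\kappa_0,C>0$ and $\gamma<1$ such that w.h.p. the following holds. Take any $\varepsilon_1$-close pair $(x^*,s^*)$, and any $\lambda^*\ge0$ and $b^*$ within $\varepsilon_1$ of $\lambda$ and $b$. With $\Pi$ the projection onto $(x^*)^\perp$, put*
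$$e=u^*-\lambda^*x^*/\|x^*\|,\qquad\|\Delta\|_*^2=\kappa\|\Pi\Delta\|^2+\kappa_0\|\Delta\|^2.$$
*If $\|x^--x^*\|\le\rho$, the CLuP step from $x^-$ with tuning $(\lambda^*,\|z^*\|)$ has a minimizer. Every minimizer $x$, with its subgradient $s$ and multiplier $b'$, satisfies*
$$\|x-x^*\|_*\le\gamma\|x^--x^*\|_*+C\|e\|,\qquad\|s-s^*\|+|b'-b^*|\le C(\|x^--x^*\|+\|e\|).$$

*Proof.* Here $o(1)$ vanishes with $\varepsilon_1$ and $\rho$. Put $\Delta^-=x^--x^*$ and $u=\lambda^*x^-/\|x^-\|$. We have $\|e\|=O(\varepsilon_1)$ and
$$u-u^*=\kappa\Pi\Delta^--e+o(1)\|\Delta^-\|. \tag{17}$$
Since $p<\alpha$ and $H$ has a density, Lemma 2 applies. So $x$ exists, and $\Delta=x-x^*$ has norm $O(\|u-u^*\|)$.

As $A$ has full row rank, Slater's condition gives $s+b'A^Tz=u$ for some $b'\ge0$. On the coordinates in the support $S$ of $x^*$ where the sign has not changed,
$$(b'-b^*)A^Tz=u-u^*-b^*A^TA\Delta.$$
These coordinates form all but an $o(1)$ fraction of $S$. On them $A^Tz$ is within $o(1)$ of $-\alpha\ell(h^*-x^*)$, whose norm there is bounded below. So $|b'-b^*|$, and then $\|s-s^*\|$, are $O(\|u-u^*\|)$. In particular $b'>0$ and $\|z\|=\|z^*\|$.

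Subtracting the two optimality conditions now gives
$$\langle s-s^*,\Delta\rangle+\tfrac{b'+b^*}2\|A\Delta\|^2=\langle u-u^*,\Delta\rangle. \tag{18}$$
Each term $(s_i-s_i^*)\Delta_i$ is nonnegative, and for $i\notin S$ it is at least $(1-|s_i^*|)|\Delta_i|$. The fraction of indices $i\notin S$ with $|s_i^*|>1-\varsigma$ is $O(\varsigma)+o(1)$. Hence
$$\|\Delta_{S^c}\|_1\le\big(\|u-u^*\|/\varsigma+O(\sqrt\varsigma)+o(1)\big)\|\Delta\|.$$
Moreover $\langle A^Tz^*,\Delta\rangle=-\frac12\|A\Delta\|^2$, so $\langle h^*-x^*,\Delta\rangle=o(1)\|\Delta\|$. Choosing $\varsigma$ small, and then $\varepsilon_1$ and $\rho$ small, puts $\Delta$ in the cone of (10).

Let $\kappa_0=b\omega_0/2$. By (10), (17) and (18),
$$\|\Delta\|_*^2\le\langle u-u^*,\Delta\rangle\le\Big(\frac\kappa{\kappa+\kappa_0}+o(1)\Big)\|\Delta^-\|_*\|\Delta\|_*+\kappa_0^{-1/2}\|e\|\|\Delta\|_*.\qquad∎$$

### 2.5 CLuP's convergence

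It remains to produce close pairs. We use an auxiliary AMP sequence. It is initialized using $x_{sol}$ and appears only in the proof. With an independent standard normal vector $g$, set $x^0=\eta(x_{sol}+\tau g)$, $f^{-1}=0$, and
$$f^i=y-Ax^i+\tfrac{ap}\alpha f^{i-1},\qquad h^i=x^i+\tfrac1\alpha A^Tf^i,\qquad x^{i+1}=\eta(h^i).$$

State evolution [18] applies jointly to finitely many steps and finitely many solutions run with the same $g$. We mark a second run by primes. The empirical law of the coordinates of $x_{sol}$, $g$ and the vectors $(h^i-x_{sol})/\tau$ converges in $W_2$, in probability, to that of $X$, $Z^{-1}$ and the $Z^i$. The $Z$'s are jointly centered Gaussian and independent of $X$. With $W^i=\eta(X+\tau Z^{i-1})-X$, we have for $i,j\ge0$
$$\alpha\tau\tau'\,\mathbb EZ^iZ'^j=\sigma^2+\mathbb EW^iW'^j,\qquad\langle f^i,f^j\rangle\to\alpha(\sigma^2+\mathbb EW^iW^j). \tag{19}$$
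By (6), each $Z^i$ has variance one.

Write $\Omega(Z)=(\eta(X+\tau Z)-X,\ \sigma)/\tau$. Expand it in Hermite polynomials and use $1-t^j\le j(1-t)$ on $[-1,1]$. For jointly Gaussian standard normals $Z,Z'$ independent of $X$, this gives
$$\mathbb E|\Omega(Z)-\Omega(Z')|^2\le a^2p\,\mathbb E(Z-Z')^2.$$
So (19) implies
$$\|Z^i-Z'^j\|_{L^2}\le\sqrt{a^2p/\alpha}\,\|Z^{i-1}-Z'^{j-1}\|_{L^2}+\alpha^{-1/2}\|\Omega(Z)-\Omega'(Z)\|_{L^2}. \tag{20}$$

Suppose $a^2p<\alpha$. For a single run, (19) and (20) show that consecutive differences of $h^i$ and $f^i$ decay geometrically in the large-$n$ limit. Hence $Ax^i-y$ approaches $-\ell f^i$, whose norm tends to $r$, and $F(h^{i-1})$ approaches zero. For every $\varepsilon>0$, a large fixed $i$ therefore gives an $\varepsilon$-close pair w.h.p.

We can also arrange that $\|z\|=r$ exactly. Move $x$ along the bounded vector $\Delta$ with entries $(h_i-x_i)1\{1/L<|x_i|<L\}$, for a fixed large $L$. Small moves preserve $s$. The derivative $\langle A^Tz,\Delta\rangle=-\alpha\ell\|\Delta\|^2+O(\varepsilon)$ is bounded away from zero, so a move of size $O(\varepsilon)$ suffices.

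These considerations lead to the main theorem.

**Theorem 1** (CLuP – attracting stationary points). *Let $\mathfrak s$ be a solution, for any signal law and any $\sigma>0$, and use its tuning (7).*

*(a) Suppose $\mathfrak s$ is stable. There are $\rho,C>0$ and $\gamma<1$, independent of $n$, such that w.h.p. CLuP has a fixed point $\hat x$ with the following properties. It realizes $\mathfrak s$ and is a local minimizer of (4). For every start with $\|x^{(0)}-\hat x\|\le\rho$,*
$$\|x^{(i)}-\hat x\|\le C\gamma^i\|x^{(0)}-\hat x\|\qquad\text{for all }i\ge0.$$

*(b) Suppose $a^2p>\alpha$. For some $\varepsilon>0$, w.h.p. no KKT pair of (4) is $\varepsilon$-close to $\mathfrak s$.*

*(c) Suppose $a^2p<\alpha$ and $q<0$. For some $\varepsilon>0$, w.h.p. no $\varepsilon$-close KKT pair is a local minimizer of (4) or an attracting fixed point of (5).*

*Proof.* (a) Take an $\varepsilon$-close pair $(x^*,s^*)$ with $\|z^*\|=r$. Apply Lemma 3 with $\lambda^*=\lambda$ and $b^*=b$. For small $\varepsilon$, CLuP maps the compact set
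$$\{x\text{ feasible}:\ \|x-x^*\|_*\le C\|e\|/(1-\gamma)\}$$
into itself. Let $\hat x$ minimize the objective $\Psi$ of (4) on this set. Let $x^+$ be a next iterate and $u=\lambda\hat x/\|\hat x\|$. Then
$$\Psi(\hat x)\le\Psi(x^+)\le\|x^+\|_1-\langle u,x^+\rangle\le\|\hat x\|_1-\langle u,\hat x\rangle=\Psi(\hat x).$$
So $\hat x$ solves its own CLuP step.

By Lemma 3, $\hat x$ belongs to an $O(\varepsilon)$-close KKT pair with multiplier $b+O(\varepsilon)$. Apply Lemma 3 again, now centered at this pair and multiplier, so that $e=0$. This gives the linear convergence. Local minimality follows because CLuP is a descent method. Letting $\varepsilon\to0$ slowly with $n$ makes $\hat x$ realize $\mathfrak s$.

(b) This is Lemma 1(ii).

(c) A close KKT pair has multiplier $b+O(\varepsilon)$, so its constraint is active. Change the direction from Lemma 1(iii) by $O(\varepsilon)$ within $\mathbb R^S$, so that it is orthogonal to $A^Tz$. The Hessian of the Lagrangian is negative in this direction. This violates the second-order necessary condition for a local minimum. An attracting fixed point would be a local minimizer, by descent. ∎

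Both (a) and (b) occur in the setting of [1]. The first row of its Table 3 has $\gamma_1r\sqrt{c_2}\approx0.204$ and $\delta^2+\sigma^2\approx0.071$, and it satisfies (9). By contrast, $a=1.1$ and $\theta=\tau=1/(11\sqrt\beta)$ give a solution with $1/\sigma\approx11.4$ and $a^2p\approx0.518>\alpha$.

Rephasing removes the need for a good start. Call a solution *reachable* if a continuous path of stable solutions, with $X,\alpha,\sigma$ fixed, joins it to a solution with $a=1$.

**Theorem 2** (Rephased CLuP – convergence from zero). *Let $\mathfrak s$ be reachable. There is a finite list of tunings, independent of $n$ and of the data, with the following property. Start at zero, make one CLuP step with each listed tuning, and then continue with the tuning of $\mathfrak s$. Then w.h.p.*
$$\|x^{(i)}-\hat x\|\le C\gamma^i\qquad\text{for all }i,$$
*where $\hat x$ realizes $\mathfrak s$, and $C$ and $\gamma<1$ do not depend on $n$.*

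*Proof.* A fixed point realizing a solution sufficiently near a stable $\mathfrak s'$ is $\varepsilon_1$-close to $\mathfrak s'$. So, by Lemma 3 and compactness, the constants $\rho,C,\gamma$ of Theorem 1(a) can be chosen uniformly along the path.

Take points $\mathfrak s_0,\dots,\mathfrak s_M=\mathfrak s$ along the path, with $a=1$ at $\mathfrak s_0$. Construct their fixed points $\hat x_j$ from AMP runs with the same $g$. Along the path, $a^2p/\alpha$ is bounded away from one. By (20), a fine enough mesh therefore gives $\|\hat x_j-\hat x_{j+1}\|\le\rho/2$ w.h.p.

At $\mathfrak s_0$ we have $\lambda=0$. The step then ignores its input, so it returns $\hat x_0$. Choose $L$ with $C\gamma^L\le1/2$, and list each later tuning $L$ times. By induction, phase $j$ starts within $\rho$ of $\hat x_j$ and ends within $\rho/2$ of it. ∎

### 2.6 The very ultimate performance

Following [1], let $\delta_{vult}$ be the infimum of $\delta$ over all solutions. For any triple $(\tau,a,\theta)$, put
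$$t=\theta/\tau,\qquad\zeta=\sigma^2/\tau^2,\qquad\Lambda=\delta^2/\tau^2.$$
The equation in (6) reads $\Lambda+\zeta=\alpha$, and then $\delta^2/\sigma^2=\alpha/\zeta-1$. So minimizing the error means maximizing $\zeta$. For a solution, (9) reads $a(\alpha-\zeta)<\alpha$.

Let $\psi=at\,\mathrm{sgn}X-(a-1)X/\tau$, and suppose $X\ne0$. If $\hat X$ has the sign of $X$, then $W=\tau(aZ-\psi)$. Otherwise $|X|\le|W|\le\tau|aZ-\psi|$. With $\chi=\beta-(\mathbb E|X|)^2\in[0,\beta)$, it follows that
$$\Lambda\le\bar\Lambda:=a^2N(t)+\mathbb E\psi^2=a^2\big(N(t)+\chi t^2\big)+\Big(\frac{a-1}\tau-at\,\mathbb E|X|\Big)^2. \tag{21}$$
Also $p\le p_0(t):=\beta+(1-\beta)\mathbb P(|Z|>t)$.

#### 2.6.1 Achieving the ideal ML

Define
$$\Lambda_*=\inf_{t>0}\{N(t)+\chi t^2\}.$$
Then $\beta\le\Lambda_*<\alpha_w$. We have $\Lambda_*=\beta$ if and only if $\chi=0$, which by Cauchy–Schwarz means that $X$ is flat.

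Let $t_*$ be the unique minimizer, with $t_*=\infty$ in the flat case. The first-order condition and the identity $\mathbb E|Z|(|Z|-t)_+=\mathbb P(|Z|>t)$ give $p_0(t_*)=\Lambda_*$.

**Theorem 3** (CLuP – exact noise sensitivity). *For every signal law there is $\alpha_0\in(\Lambda_*,\alpha_w)$ such that the following holds for each $\alpha\in(\alpha_0,1)$ and all sufficiently small $\sigma>0$.*

*The error $\delta_{vult}$ is attained by a stable solution. With its tuning, with $x^{(0)}=0$ and without rephasing, w.h.p.*
$$\|x^{(i+1)}-\hat x\|\le\gamma_\sigma\|x^{(i)}-\hat x\|\qquad\text{for all }i\ge1,$$
*where $\hat x$ realizes that solution and $\gamma_\sigma<1$. As $\sigma\to0$,*
$$\gamma_\sigma\to0,\qquad\lambda\to\mathbb E|X|,\qquad\frac r\sigma\to\sqrt{\alpha-\Lambda_*},\qquad\frac{\delta_{vult}}\sigma\to\sqrt{\frac{\Lambda_*}{\alpha-\Lambda_*}}.$$
*In particular, $\delta_{vult}/\delta_{iml}\to1$ if and only if $X$ is flat.*

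*Proof. The best solution.* Let $\alpha>\Lambda_*$, and maximize $\zeta$ over triples with $a\ge1$, $\theta\ge0$ and $\Lambda+\zeta\le\alpha$. Taking $t$ fixed and $a=1+\tau t\,\mathbb E|X|$ in (21) shows that every fixed $\zeta\in(0,\alpha-\Lambda_*)$ is feasible for small $\sigma$.

So we may restrict to $\tau\asymp\sigma$ and $\delta=O(\sigma)$. This bounds $\theta$, since $\delta^2\ge\mathbb EX^21\{|H|\le\theta\}$. For fixed $\sigma$ it then bounds $a$. The maximum is therefore attained. At the maximizer $\Lambda+\zeta=\alpha$, and $\limsup_{\sigma\to0}\Lambda\le\Lambda_*$.

As $\sigma\to0$, the event that $X\ne0$ and $|W|\ge|X|$ has vanishing probability. So $(aZ-\psi)1\{X\ne0\}$ is bounded in probability. It lies in a fixed finite-dimensional subspace of $L^2$, so it is uniformly square-integrable. Hence $\bar\Lambda-\Lambda\to0$, and (21) forces
$$\Lambda\to\Lambda_*,\qquad a\to1,\qquad t\to t_*,\qquad(a-1)/\tau-at\,\mathbb E|X|\to0.$$
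The last limit gives $\theta\to0$ and $\lambda\to\mathbb E|X|$. Also $p\to p_0(t_*)=\Lambda_*<\alpha$. The maximizer is thus a solution, and it is stable by (9). The limits of $r/\sigma$ and $\delta/\sigma$ follow.

*A basin that does not shrink with $\sigma$.* Fix $\Lambda_*<p_1<\alpha_1<\alpha_w$, and fix $\varsigma\in(0,1)$ with $p_0((1-\varsigma)t_*)<p_1$. These numbers, and $K=K(p_1,\alpha_1)$, depend only on the law of $X$.

Let $\alpha\ge\alpha_1$ and let $\hat x$ be the fixed point from Theorem 1. For small $\sigma$, Lemma 2 applies at $\hat x$. The linear term of the step from $x$ differs from that at $\hat x$ by at most $3\|x-\hat x\|$. Also $1/b^*\le\theta$ w.h.p. So on the ball of radius $\rho_0=\varsigma/(6K)$ about $\hat x$, each step multiplies the distance to $\hat x$ by at most $\gamma_\sigma=12K^2\theta$, which tends to zero.

*The first step enters the basin.* Put $\rho=\rho_0/2$. It suffices to show that $w=x^{(1)}-x_{sol}$ has norm less than $\rho$. Since $\hat x$ is feasible,
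$$\|x_{sol}+w\|_1\le\|x_{sol}\|_1+O(\sigma),\qquad\|Aw\|=O(\sigma). \tag{22}$$
If $\|w\|\ge\rho$, we may shrink $w$ to norm $\rho$ and keep (22).

Let $t_w$ attain the minimum defining $\alpha_w$, and put $\tau_0=\rho/\sqrt{\alpha_w}$. W.h.p., every $w$ of norm $\rho$ that satisfies the first inequality of (22) obeys
$$\langle g,w\rangle\le\frac{\rho^2}{2\tau_0}+\mathbb E\max_{u\in\mathbb R}\Big\{Zu-t_w(|X+u|-|X|)-\frac{u^2}{2\tau_0}\Big\}+O(\sigma).$$
On $\{X\ne0\}$, replacing $|X+u|-|X|$ by its lower bound $u\,\mathrm{sgn}X$ turns the expectation into $\tau_0\alpha_w/2$. This increases it strictly, because with positive probability the new maximizer gives $X+u$ the sign opposite to $X$.

So the right side is $\rho(\sqrt{\alpha_w}-c)+O(\sigma)$, where $c>0$ depends only on the law of $X$. By (3), w.h.p. all such $w$ satisfy
$$\|Aw\|\ge\rho(\sqrt\alpha-\sqrt{\alpha_w}+c)-O(\sigma).$$
This contradicts (22) for small $\sigma$, provided that $\alpha>\alpha_0:=\max\{\alpha_1,(\sqrt{\alpha_w}-c)^2\}$. ∎

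At $\alpha=0.5$ and $\beta=0.1625$, the limit of $\delta/\sigma$ is about $0.69$ for flat signals and about $1.36$ for centered Gaussian nonzero entries. The LASSO value is about $3$.

#### 2.6.2 Practical noise levels

The noise range in Theorem 3 is not explicit. For the parameters of [1] we can check reachability on an explicit range.

**Theorem 4** (CLuP – the very ultimate curve). *Let $X$ be flat, $\alpha=0.5$ and $\beta=0.1625$. For every $\sigma\le1/7$, the error $\delta_{vult}$ is attained by a reachable solution. Hence rephased CLuP, started at zero, w.h.p. converges linearly to an estimate whose error tends to $\delta_{vult}$.*

*Proof.* Call a triple with $a\ge1$ and $t>0$ *safe* if
$$\Lambda+\zeta\le\alpha,\qquad a(\alpha-\zeta)<\alpha,\qquad a^2p<\alpha.$$
At fixed $(\tau,\theta)$, the quantity $\Lambda$ is a strictly convex quadratic in $a$, and $p$ does not depend on $a$. Along a path of safe triples, the smaller root $a_-\le a$ of $\Lambda+\zeta=\alpha$ is continuous. It gives a stable solution as long as $a_-\ge1$. So a solution with $a=a_-$ is reachable if a safe path joins it to a triple with $a=1$.*Step 1: convex slices.* We claim that $p_0\le\frac32N$. Let $f(t)=\mathbb P(|Z|>t)-\frac32\mathbb E(|Z|-t)_+^2$, and let $\varphi$ be the normal density. Then $f'(t)=4\varphi(t)-6t\,\mathbb P(Z>t)$. Since $t\,\mathbb P(Z>t)/\varphi(t)$ increases, $f'$ decreases while positive and changes sign once, in $[1,1.1]$. From $f(1)<0.092$ and $f'(1)<0.02$ we get $f<0.094<\beta/(2-2\beta)$, which proves the claim.

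Put $\mu=1/(\tau\sqrt\beta)\ge17.36\sqrt\zeta$ and $T=at$. Then
$$a^2N(t)=\beta a^2+(1-\beta)\mathbb E(a|Z|-T)_+^2,\qquad\bar\Lambda=a^2N(t)+\beta\big(T-(a-1)\mu\big)^2.$$
For fixed $\zeta$, both are convex in $(a,T)$. So
$$\mathcal K_\zeta=\{(a,T):\ a\ge1,\ T>0,\ a^2N(t)<\tfrac13,\ a(\alpha-\zeta)<\alpha,\ \bar\Lambda+\zeta\le\alpha\}$$
is convex and consists of safe triples.

*Step 2: joining the slices.* For each row of Table 1, take $a=\min\{\bar a,\mu/(\mu-t)\}$, which is continuous in $\zeta$. Then
$$\bar\Lambda+\zeta\le B(\zeta):=\bar a^2N(t)+\beta\big(\bar at-17.36(\bar a-1)\sqrt\zeta\big)_+^2+\zeta.$$
The function $B$ is convex in $\sqrt\zeta$, so only endpoints need checking. We use $N(1)<0.28870$, $N(1.3)<0.22551$ and $N(1.7)<0.18508$.

**Table 1.** Safe arcs. The last three columns are upper bounds.

| $t$ | $\bar a$ | Range of $\zeta$ | $\bar a^2N(t)$ | $\bar a(\alpha-\zeta)$ | $B$ at the endpoints |
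|---|---|---|---|---|---|
| 1 | 1 | $\{0.048\}$ | 0.289 | 0.452 | 0.4993 |
| 1 | 1.07 | $[0.048,0.08]$ | 0.331 | 0.484 | 0.484, 0.497 |
| 1.3 | 1.18 | $[0.08,0.15]$ | 0.315 | 0.496 | 0.463, 0.482 |
| 1.7 | 1.24 | $[0.15,0.2]$ | 0.285 | 0.434 | 0.475, 0.495 |

By convexity, every point of $\mathcal K_\zeta$ with $0.048\le\zeta\le0.2$ is joined by a safe path to the first row, where $a=1$.

*Step 3: an a priori bound.* Suppose $\zeta\ge0.19$, $a\ge1$ and $\Lambda+\zeta\le\alpha$. Then $\mu>7.5$. The variable $R=(\mu-t+Z)_+$ satisfies
$$\mathbb E(aR-\mu)^2\le\Lambda/\beta<1.91.$$
Minimizing the left side over $a$ gives $\mathrm{Var}(R)/\mathbb ER^2<0.034$.

This ratio decreases in $\mu-t$, because $(\mathbb ER)^2\le\mathbb P(R>0)\,\mathbb ER^2$. It exceeds $0.038$ at $\mu-t=5$. So $\mu-t>5$. The displayed inequality now gives $a\le1.4$ and $|a(\mu-t)-\mu|\le1.4$. Hence
$$\bar\Lambda-\Lambda\le1.96\,\beta\,\mathbb E\big[(|Z|+1)^2;\ Z<-5\big]<10^{-4}.$$
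It follows that $a^2N(t)\le0.3101$, so $t>0$ and $a^2p<0.47$. The triple is safe.

*Step 4: the best solution.* By Step 3 and compactness, $\zeta$ attains its maximum subject to $a\ge1$ and $\Lambda+\zeta\le\alpha$. Table 1 shows that the maximum is at least $0.2$. The maximizer is a stable solution with error $\delta_{vult}$. If $a=1$, it is reachable. Otherwise $a=a_-$, since if not, a slight decrease of $a$ would permit a larger $\zeta$.

Now increase $\tau$ at fixed $(a,\theta)$. Let $\varphi_\tau$ be the $N(0,\tau^2)$ density. The heat equation gives
$$\frac{\partial\delta^2}{\partial\tau^2}=a^2p-a\,\mathbb E\big[X\big(\varphi_\tau(\theta-X)-\varphi_\tau(\theta+X)\big)\big]\le a^2p.$$
By Step 3, the quantity $\delta^2+\sigma^2-\alpha\tau^2$ decreases in $\tau^2$ at rate at least $0.03$ while $\zeta\ge0.19$, and the path stays safe. At $\zeta=0.19$,
$$\bar\Lambda+\zeta\le\alpha-0.03\,(1-0.19/0.2)+10^{-4}<\alpha.$$
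So the path ends in $\mathcal K_{0.19}$, and Step 2 completes it. ∎

## 3 Conclusion

The random dual equations of [1] now describe the CLuP iteration itself, for general signal laws and at fixed noise. The two conditions in (8) separate the solutions that attract CLuP from those that do not. The very ultimate performance is attained from zero, to any fixed accuracy, with a number of SOCPs that does not grow with the dimension. For flat signals this proves that CLuP achieves the ideal ML as the noise vanishes, including at sampling ratios where the LASSO has infinite noise sensitivity.

Several questions remain. We do not treat the boundary cases $a^2p=\alpha$ and $q=0$, and we do not claim that $\alpha_0$ is the sharp algorithmic threshold. Our tunings, like those of [1], depend on the signal law and the noise level. Finally, the results concern exact steps of (5). The random binary start and the first-order large-scale implementation of [1] need a separate analysis.
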